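\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Sharp Finite-Sample Limits of Distribution Learning in Semantic Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A semantic receiver must often learn the prior of $N$ meanings from $T$ outputs of a known $M\times N$ transmission matrix $A$. Lahoud and Khawam bounded the Euclidean error of this task by $\sqrt M/(2\sigma_{\min}(A)\sqrt T)$. This paper determines the minimax error, with its exact constant, uniformly over all learnable systems and all norms. The error is $(1+O(\varepsilon))\Lambda/\sqrt T$, where $\Lambda$ is the largest expected norm of a Gaussian vector with the Cram\'er--Rao covariance, $\varepsilon^6=\gamma^2\log N/T$, and $\gamma\le\sqrt N/\sigma_{\min}(A)$ is an explicit index of the system. The implied constant is universal, no lower bound on the prior or on the entries of $A$ is needed, and one estimator is optimal for all norms, both globally and locally. We show that the threshold $\gamma^2\log N$ cannot be lowered, even by removing the logarithm. We also reduce the known bound on the semantic distortion gap by a factor $\sqrt M$ and prove that the resulting order is optimal.
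\end{abstract}

\section{Introduction}
In the language exploitation problem of Shao, Cao and G\"und\"uz \cite{Shao}, the parties communicate through a semantic language that they cannot redesign. The best decoder depends on how often each meaning is sent. A receiver that does not know these frequencies has to infer them from encoded and corrupted messages.

Lahoud and Khawam \cite{LK} showed that this is possible exactly when the effective transmission matrix $A$ has full column rank. Their convergence theorem states that pseudoinverse reconstruction of the prior $p$ satisfies
\begin{equation}\label{eq:LK}
\E\|\hat p-p\|_2\le\frac{\sqrt M}{2\sigma_{\min}(A)\sqrt T}.
\end{equation}
This is an upper bound for one estimator in one norm. It does not identify the best error available in a given system. Classical efficiency theory does so as $T\to\infty$ with $A$ fixed, but it does not say when its answer becomes valid. That question matters for large, ill-conditioned systems, in which many meanings are rarer than the error in estimating them.

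We answer both questions. Theorem~\ref{thm:main} gives the minimax error of every learnable system, in every norm, within a factor $1+O((\gamma^2\log N/T)^{1/6})$. For direct observations this factor tends to one as soon as $T\gg N\log N$. In general the theorem covers the whole range in which \eqref{eq:LK} is informative, apart from a factor of order $\log N$ in $T$. Theorem~\ref{thm:threshold} shows that this logarithm is unavoidable. Theorems~\ref{thm:linear} and~\ref{thm:gap} strengthen the estimation and distortion bounds of \cite{LK} at every sample size.

\section{Related Work}
Our problem is the estimation of mixture weights with known components. Unbiased rules that attain the Cram\'er--Rao bound at a chosen prior go back at least to Boes \cite{Boes}. The H\'ajek--Le Cam theory \cite[Ch.~8]{vdV} identifies the limiting risk for a fixed system and an interior prior. The form of our constant is therefore classical. What is new is its validity at finite $T$, uniformly over systems, priors and norms, from an optimal threshold onward.

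For direct observations, the $\ell_1$ rate and leading constant are known \cite{HJW,KOPS}. The closest results for noisy observations come from local privacy. Pastore and Gastpar \cite{PG} expand several losses to first order for a fixed invertible matrix. Ye and Barg \cite{YB} find exact asymptotic minimax constants for optimal private channels. Shvets \cite{Shvets} treats squared error under R\'enyi constraints with a channel-uniform van Trees inequality. These asymptotic statements keep the alphabet fixed. Finite-sample upper bounds for mixture weights in terms of a separation constant appear in \cite{Lecestre}. Estimators designed by convex programming, as in our Theorem~\ref{thm:linear}, are developed at length in \cite{JN}.

General Gaussian approximations need more samples than we can afford. For direct observations and nearly uniform priors, the Le Cam distance bound of Carter \cite{Carter} and the Wasserstein bound of Eldan, Mikulincer and Zhai \cite{EMZ} become small only for $T\gg N^2$.

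We borrow several tools. The upper bound averages martingale embeddings as in \cite{EMZ}, and combines Le Cam's one-step correction with a median-of-means pilot \cite{NY}. The lower bound applies the integration by parts behind the van Trees inequality \cite{GL} along Eldan's stochastic localization \cite{Eldan}. Both use the convex comparison of diffusions \cite{Hajek}; see also Harg\'e \cite{Harge} for a related Gaussian inequality. The step that makes these tools uniform over systems is Lemma~\ref{lem:env}. It moves any prior slightly, so that every coordinate becomes large compared with its own estimation error.

\section{System Model}

\subsection{Sequential Transmission Model}
We use the model of \cite{LK}. Meanings are drawn independently from a prior $p$ in the probability simplex $\Delta\subset\R^N$, $N\ge2$. They pass through an encoder $U$ and a memoryless channel $C$, so that $A=CU$ is an $M\times N$ column-stochastic matrix. We delete its zero rows and write $a_y^\top$ for row $y$. The received symbols $Y_1,\dots,Y_T$ are independent, with $\Pr_p(Y_t=y)=a_y^\top p$.

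The set of strictly positive priors is $\Delta^\circ$. Inequalities between vectors are coordinatewise, $\preceq$ is the positive semidefinite order, $|\cdot|$ is the Euclidean norm, and $g$ is a standard Gaussian vector. The letter $c$ denotes positive universal constants that may change from line to line.

\subsection{Distribution Learning Problem}
As in \cite{LK}, estimates may take any value in $\R^N$. A map $\psi$ from symbols to $\R^N$ is an \emph{unbiased rule} if $\sum_y\psi(y)a_y^\top=I$, that is, $\E_p\psi(Y)=p$ for all $p$. For $r\in\Delta^\circ$ define
\begin{gather*}
J(r)=\sum_y\frac{a_ya_y^\top}{a_y^\top r},\qquad \Sigma(r)=J(r)^{-1}-rr^\top,\\
\psi_r(y)=\frac{J(r)^{-1}a_y}{a_y^\top r}.
\end{gather*}
The matrix $\Sigma(r)$ is the Cram\'er--Rao covariance. Let $Z_r\sim\mathcal N(0,\Sigma(r))$, and put
\[
\gamma=\sup_{r\in\Delta^\circ}\sum_{i=1}^N\sqrt{\Sigma(r)_{ii}},\qquad V=\sup_{r\in\Delta^\circ}\tr\Sigma(r).
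\]

\subsection{Performance Metrics}
\paragraph{Estimation Error}
For $p_0\in\Delta$ and $0<\eta\le1$, consider the neighborhood
\begin{equation}\label{eq:class}
\cP=\{p\in\Delta:\ p\ge(1-\eta)p_0\}.
\end{equation}
The choice $\eta=1$ gives the whole simplex, and small $\eta$ gives a local problem at $p_0$. For a seminorm $\|\cdot\|$ on $\R^N$, set
\begin{align*}
R_T(\cP)&=\inf_{\hat p}\sup_{p\in\cP}\E_p\|\hat p-p\|,\\
\Lambda(\cP)&=\sup_{r\in\cP\cap\Delta^\circ}\E\|Z_r\|.
\end{align*}
The infimum is over all estimators. By Jensen's inequality, randomization does not lower it.

\paragraph{Semantic Distortion}
Let $d$ be a distortion measure with values in $[0,d_{\max}]$. The gap $\Delta D_T$ is the expected distortion of the learned decoder on a fresh transmission, minus that of the best decoder for $p$.

\subsection{Key Assumptions}
The receiver knows $A$, and $\operatorname{rank}A=N$. We call such a system \emph{learnable}; the rank condition is necessary by \cite[Thm.~1]{LK}. Both $A$ and $p$ may have zero or arbitrarily small entries.

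\section{Sharp Distribution Learning Theory}
We first give bounds that hold for all $T$. We then determine the minimax error and the range in which the formula holds, and finally turn to distortion.

\subsection{Quantitative Learnability}
Call $r\in\Delta^\circ$ \emph{$K$-regular} if $\Sigma(r)_{ii}\le K^2r_i^2$ for all $i$. The following lemma collects the linear algebra. Part (a) is the Gauss--Markov theorem.

\begin{lemma}\label{lem:alg}
Let $r\in\Delta^\circ$.
\begin{enumerate}
\item[(a)] The rule $\psi_r$ is unbiased, and $\Sigma(r)=\Cov_r\psi_r\preceq\Cov_r\psi$ for every unbiased rule $\psi$.
\item[(b)] If $p\in\Delta^\circ$ and $p\le mr$, then $\Sigma(p)\preceq m\Sigma(r)$. Hence $\E\|Z_p\|\le\sqrt m\,\E\|Z_r\|$.
\item[(c)] We have $\Sigma(r)=BB^\top$, where $B\in\R^{N\times(N-1)}$ is injective and $\one^\top B=0$. The vector $z(y)=B^\top a_y/(a_y^\top r)$ satisfies $\psi_r=r+Bz$ and $\E_rzz^\top=I$. If $r$ is $K$-regular, then $|z|\le K$.
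\end{enumerate}
\end{lemma}
\begin{proof}
Write $J=J(r)$ and $\Sigma=\Sigma(r)$. Unbiasedness of $\psi_r$ is immediate. Every unbiased $\psi$ has $\E_r\psi\psi_r^\top=J^{-1}$, so $\Cov_r\psi-\Sigma=\E_r(\psi-\psi_r)(\psi-\psi_r)^\top$. This proves (a). For (b),
\[
\Sigma(p)\preceq\Cov_p\psi_r\preceq\E_p(\psi_r-r)(\psi_r-r)^\top\preceq m\Sigma.
\]
For (c), the identity $Jr=\one$ gives $\Sigma\one=0$ and $\Sigma J\Sigma=\Sigma$. Thus $\Sigma$ has rank $N-1$, and $\E_rzz^\top=B^\top JB=I$. Also $Bz=\Sigma a_y/(a_y^\top r)=\psi_r-r$. Row $i$ of $B$ has length $\sqrt{\Sigma_{ii}}$, so regularity gives $|B^\top a_y|\le\sum_iA_{yi}Kr_i=Ka_y^\top r$.
\end{proof}

\begin{theorem}[Bounds for Every Sample Size]\label{thm:linear}
There are unbiased rules $\psi^{(1)},\psi^{(2)}$, depending only on $A$, such that for all $p\in\Delta$
\begin{equation}\label{eq:rules}
\sum_i\sqrt{\Var_p\psi^{(1)}_i}\le\gamma,\qquad\sum_i\Var_p\psi^{(2)}_i\le V.
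\end{equation}
Their sample means satisfy $\E_p\|\hat p-p\|_1\le\gamma/\sqrt T$ and $\E_p|\hat p-p|^2\le V/T$, respectively. Moreover,
\begin{equation}\label{eq:compare}
N-1\le\gamma^2\le NV,\qquad V\le\frac{1-1/M}{\sigma_{\min}(A)^2}.
\end{equation}
\end{theorem}
\begin{proof}
For $\alpha\in\{1,2\}$ let $f(\psi,p)=\sum_i(\Var_p\psi_i)^{\alpha/2}$. This function is continuous, convex in $\psi$ and concave in $p$, and $\Delta$ is compact. Sion's minimax theorem \cite{Sion} gives $\inf_\psi\max_pf=\max_p\inf_\psi f$, where $\psi$ ranges over unbiased rules. The function $\inf_\psi f$ is concave and nonnegative, so its suprema over $\Delta$ and $\Delta^\circ$ agree. By Lemma~\ref{lem:alg}(a), the common value is $\gamma$ for $\alpha=1$ and $V$ for $\alpha=2$. The outer infimum is attained because $f(\cdot,\one/N)$ is coercive on unbiased rules. This proves \eqref{eq:rules}, and the error bounds follow.

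Cauchy--Schwarz gives $\gamma^2\le NV$ and $J(r)\preceq\diag(r)^{-1}$. At the uniform prior the latter yields $\gamma^2\ge N-1$. Finally, the rule $\psi(y)=A^\dagger e_y$ is unbiased, and its total variance is at most $(1-|Ap|^2)/\sigma_{\min}(A)^2$.
\end{proof}

Since $1-1/M\le\min\{1,M/4\}$, this recovers \eqref{eq:LK} and removes its growth in $M$.

\subsection{Convergence Analysis}
The following is our main result.

\begin{theorem}[Exact Minimax Error in Every Norm]\label{thm:main}
There is a universal constant $c$ with the following property. For a learnable system and a sample size $T$, put
\[
\varepsilon=\Big(\frac{\gamma^2\log N}{T}\Big)^{1/6}.
\]
For every seminorm and every class \eqref{eq:class} with $\eta\ge c\varepsilon$,
\begin{equation}\label{eq:main}
\Big(1-\frac{c\varepsilon}{\eta}\Big)\frac{\Lambda(\cP)}{\sqrt T}\le R_T(\cP)\le\Big(1+\frac{c\varepsilon}{\eta}\Big)\frac{\Lambda(\cP)}{\sqrt T}.
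\end{equation}
A single estimator, depending only on $A$ and $T$, attains the upper bound for all these seminorms and classes.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The estimator has two stages. It uses a small fraction of the data to find a regular prior $\hat r$ that nearly dominates $p$ in every coordinate. It then averages $\psi_{\hat r}$ over the remaining data. Three features of the result deserve mention.
\begin{itemize}
\item The relative error depends on the system only through $\gamma^2\log N/T$. The alphabets, the matrix and the norm may all vary with $T$.
\item The receiver need not know $p_0$ or $\eta$. It adapts to priors that are easier than the worst case, including priors on the boundary of the simplex.
\item The uniform guess has Euclidean error below one. Thus \eqref{eq:LK} is informative only if $T>M/(4\sigma_{\min}(A)^2)$, and by \eqref{eq:compare} this forces $T>\gamma^2/4$.
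\end{itemize}

\begin{corollary}[Euclidean and $\ell_1$ Error]\label{cor:norms}
Let $\cP=\Delta$. In the $\ell_1$ norm, $\Lambda=\sqrt{2/\pi}\,\gamma$. In the Euclidean norm, $\sqrt{2V/\pi}\le\Lambda\le\sqrt V$. In both norms, for every $T\ge1$,
\[
\frac{\Lambda}{c\sqrt{T+\gamma^2\log N}}\le R_T\le\sqrt{\frac\pi2}\,\frac{\Lambda}{\sqrt T}.
\]
The minimax mean squared error lies between $(1-c\varepsilon)V/T$ and $V/T$.
\end{corollary}
\begin{proof}
We have $\E|(Z_r)_i|=\sqrt{2\Sigma(r)_{ii}/\pi}$. Together with Jensen's inequality, this gives the statements about $\Lambda$. The upper bounds follow from Theorem~\ref{thm:linear}. For the lower bound on $R_T$, use $R_T\ge R_{T'}$ with $T'=T+\lceil c\gamma^2\log N\rceil$ and apply \eqref{eq:main}. The lower bound for squared error is proved at the end of Appendix~\ref{app:main}.
\end{proof}

In particular, along any sequence of systems, reaching $\ell_1$ error $\alpha=o(1/\sqrt{\log N})$ takes exactly $(1+o(1))\,2\gamma^2/(\pi\alpha^2)$ observations.

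The minimax $\ell_1$ error never exceeds $2$, so the formula $R_T\approx\Lambda/\sqrt T$ fails in that norm for every system when $T\ll\gamma^2$. The remaining logarithm is also necessary.

\begin{theorem}[Optimality of the Threshold]\label{thm:threshold}
For every integer $n\ge2$ and every $\rho\in(0,1]$, there is a learnable system with $N=2^n$ such that, at $T=\lceil\rho\gamma^2\log_2N\rceil$,
\[
R_T(\Delta)\le c\rho^{1/6}\,\frac{\Lambda(\Delta)}{\sqrt T}
\]
in both the $\ell_1$ and the Euclidean norm.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:threshold}.
\end{proof}

Hence Theorem~\ref{thm:main} becomes false if $\log N$ is replaced by any $o(\log N)$, even if one asks only for constant factors. Below the threshold, a receiver can exploit the constraint $p\ge0$ to beat the Cram\'er--Rao value by an arbitrarily large factor.

\subsection{Performance Impact}
The bound of \cite[Thm.~3]{LK} on the expected gap is $d_{\max}\sqrt{NM}/(\sigma_{\min}(A)\sqrt T)$. The factor $\sqrt M$ can be removed, and no further improvement in these parameters is possible.

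\begin{theorem}[Distortion Gap]\label{thm:gap}
The plug-in decoder based on the sample mean of $\psi^{(1)}$ satisfies, for all $p$, $d$ and $T$,
\[
\E\,\Delta D_T\le\frac{d_{\max}\gamma}{\sqrt T}\le\frac{d_{\max}\sqrt N}{\sigma_{\min}(A)\sqrt T}.
\]
Conversely, let $N$ be even and $0<\sigma\le1/2$. There is a system with $M=N$ and $\sigma_{\min}(A)=\sigma$ such that, under Hamming distortion scaled by $d_{\max}$, every receiver has
\[
\sup_p\E\,\Delta D_T\ge\frac{d_{\max}}{48}\min\Big\{1,\frac{\sqrt N}{\sigma\sqrt T}\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

\subsection{Special Cases and Design Guidelines}
\paragraph{Symmetric Overlap}
Let $A=\sigma I+(1-\sigma)\one\one^\top/N$ with $0<\sigma\le1$, so that $\sigma_{\min}(A)=\sigma$. With $q=Ar$ we have $\Sigma(r)=\sigma^{-2}(\diag(q)-qq^\top)$. Therefore
\begin{equation}\label{eq:sym}
\gamma=\sqrt{N-1}/\sigma,\qquad V=(1-1/N)/\sigma^2,
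\end{equation}
and both upper bounds in \eqref{eq:compare} are equalities.

\paragraph{Synonyms}
Take two meanings. With probability $1/2$, send the meaning through the binary matrix $A_0$ of the previous example. Otherwise send one of $L$ equally likely synonyms that identify it. The rule that returns $2e_i$ on a synonym of $i$, and $0$ elsewhere, is unbiased. Thus $V\le2$ for all $L$ and $\sigma$. As $L\to\infty$, however, $\sigma_{\min}(A)\to\sigma/2$, and the pseudoinverse rule tends to $2A_0^{-1}e_y$ on the noisy symbols and to $0$ on the synonyms. Its limiting mean squared error is at least $1/(\sigma^2T)$.

The pseudoinverse can therefore lose an unbounded factor, and an ill-conditioned system can be easy to learn. Encoders are better compared through $\Lambda$ and $\gamma$, which do not change when a symbol is split into synonyms.

\section{Numerical Illustration}
Table~\ref{tab} evaluates the guarantees for the symmetric system \eqref{eq:sym}, using the alphabet size and the three singular values reported in \cite{LK}. The entries come from the formulas; no simulation is involved. The sufficient sample size falls by the factor $N^2/(4(N-1))\approx7.8$.

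\begin{table}[h]
\centering
\caption{Observations sufficient for expected Euclidean error $0.05$ ($N=M=30$, rounded)}
\label{tab}
\begin{tabular}{ccc}
\toprule
$\sigma_{\min}$ & Bound \eqref{eq:LK} & Theorem~\ref{thm:linear}\\
\midrule
$0.706$ & $6.02\times10^3$ & $7.76\times10^2$\\
$0.172$ & $1.01\times10^5$ & $1.31\times10^4$\\
$0.098$ & $3.12\times10^5$ & $4.03\times10^4$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
Once $T\gg\gamma^2\log N$, the minimax error of learning a prior through any learnable system is $(1+o(1))\Lambda/\sqrt T$ in every norm. One estimator attains it, and no smaller threshold in terms of $\gamma$ and $N$ works for all systems. We have not optimized the universal constants or the exponent $1/6$. An explicit formula below the threshold, where positivity of the prior can change the answer, is not obtained here.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
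Throughout this appendix, $0<\delta\le1/4$. We first construct regular priors. We then prove Gaussian upper and lower bounds that apply at such priors, and combine the three results.

\subsection{Regular Envelopes}
For $x\ge0$ define
\[
v_i(x)=\Big(\sum_y(a_y^\top x)\,\psi^{(1)}_i(y)^2\Big)^{1/2},\qquad\theta=\frac{\delta}{2\gamma}.
\]
The map $v$ is continuous and monotone, and $v(tx)=\sqrt t\,v(x)$. For $p\in\Delta$, \eqref{eq:rules} and \eqref{eq:compare} give $\|v(p)\|_1\le\gamma+1\le2\gamma$. Hence
\begin{equation}\label{eq:v}
\theta\|v(x)\|_1\le\delta\sqrt{\|x\|_1}.
\end{equation}
By Lemma~\ref{lem:alg}(a), $\Sigma(r)_{ii}\le v_i(r)^2$.

\begin{lemma}\label{lem:env}
Let $b\ge0$ and $\|b\|_1\le1+\delta$. There is a $(3\gamma/\delta)$-regular prior $r=r(b)$ with $r_i\ge\delta/(2N)$ and $b\le(1+4\delta)r$, such that every $p\in\Delta$ with $p\le b+\theta v(p)$ satisfies $p\le(1+4\delta)r$.
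\end{lemma}
\begin{proof}
The map $x\mapsto b+(\delta/N)\one+\theta v(x)$ is monotone. By \eqref{eq:v} it preserves $\{x\ge0:\|x\|_1\le1+4\delta\}$. Its iterates from $0$ therefore increase to a fixed point $x$ in this set. Put $r=x/\|x\|_1$. The two lower bounds on $r$ are immediate. Since $\theta v(x)\le x$,
\[
v(r)=\frac{v(x)}{\sqrt{\|x\|_1}}\le\frac{\sqrt{\|x\|_1}}{\theta}\,r\le\frac{3\gamma}{\delta}\,r,
\]
which proves regularity. Now let $p\le b+\theta v(p)$ and $m=\max_ip_i/x_i$. If $m>1$, then $p\le b+\theta\sqrt m\,v(x)\le\sqrt m\,x$, contradicting the definition of $m$. Thus $p\le x\le(1+4\delta)r$.
\end{proof}

\subsection{Three Standard Tools}
First, conditioning on $g^\top x$ and applying Jensen's inequality shows that every seminorm satisfies
\begin{equation}\label{eq:lip}
\|x\|\le\sqrt{\pi/2}\;|x|\;\E\|g\|.
\end{equation}

Second, let $S_t$ be independent $n\times n$ matrices, $n\le N$, with $0\preceq S_t\preceq RI$ and $\sum_t\E S_t\preceq I$. Put $L=\lambda_{\max}(\sum_tS_t)$. The matrix Chernoff inequality \cite[Thm.~1.1]{Tropp} gives $\Pr(L\ge1+x)\le n\exp(-\min\{x,x^2\}/(3R))$ for $x>0$. Integrating this tail, for $0<a\le1/4$ we obtain
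\begin{equation}\label{eq:mc}
R\le\frac{a^2}{9\log(N/a)}\ \Longrightarrow\ \E[L;\,L>1+a]\le\frac{a^2}{N}.
\end{equation}

The third tool is a comparison principle of the type in \cite{Hajek}.

\begin{lemma}\label{lem:ito}
Let $X=\int_0^\infty\Gamma_s\,dW_s$ be a square-integrable vector It\^o integral for a filtration $(\cF_s)$, and put $Q_s=\Gamma_s\Gamma_s^\top$. Let $\bar Q_s\succeq0$ be deterministic and integrable, and let $G\sim\mathcal N(0,\int_0^\infty\bar Q_s\,ds)$.
\begin{enumerate}
\item[(a)] If $Q_s\preceq\bar Q_s$ for all $s$, then $\E\|X\|\le\E\|G\|$.
\item[(b)] If $Q_s\succeq\bar Q_s$ for all $s$, then $\E\|x_0+X\|\ge\E\|G\|$ for every bounded $\cF_0$-measurable $x_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\tau>0$ let
\[
u(s,x)=\E\Big\|x+\Big(\tau I+\int_s^\infty\bar Q_{s'}\,ds'\Big)^{1/2}g\Big\|.
\]
This function is smooth and convex in $x$, with bounded gradient and Hessian, and $\partial_su=-\frac12\tr(\bar Q_s\nabla^2u)$ for almost every $s$. It\^o's formula gives
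\begin{multline*}
\E u(\infty,x_0+X)-\E u(0,x_0)\\
=\tfrac12\,\E\int_0^\infty\tr\big((Q_s-\bar Q_s)\nabla^2u\big)\,ds.
\end{multline*}
The right side is nonpositive in (a) and nonnegative in (b). Let $\tau\to0$. For (a) take $x_0=0$. For (b) note that $\E\|x+G\|\ge\E\|G\|$ for each fixed $x$, by symmetry and convexity.
\end{proof}

\subsection{A Gaussian Upper Bound}
The next two lemmas assume, for a sufficiently large universal constant $c_1$, that
\begin{equation}\label{eq:T}
T\ge c_1\delta^{-4}K^2\log N.
\end{equation}

\begin{lemma}\label{lem:up}
Let $\xi_1,\dots,\xi_T$ be i.i.d., centered and finitely supported in $\R^n$, $n\le N$, with $|\xi_t|\le K$ and $\Cov\xi_t\preceq I$. Under \eqref{eq:T}, every seminorm satisfies
\[
\E\Big\|T^{-1/2}\sum_t\xi_t\Big\|\le(1+c\delta)\,\E\|g\|.
\]
\end{lemma}
\begin{proof}
\emph{Embedding.} The centered laws on a finite set form a polytope whose extreme points have affinely independent supports. The law of $\xi_1$ is a mixture of these. Draw one component at time zero; its support spans a simplex containing $0$. Run a Brownian motion from $0$ inside this simplex until it hits a proper face, continue inside that face, and so on until a vertex is reached. This defines a bounded martingale $m_s=\int_0^s\Pi_u\,dW_u$, where $\Pi_u$ is the orthogonal projection onto the directions of the current face. By uniqueness of barycentric coordinates, $m_\infty$ has the law of $\xi_1$.

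Let $D_s=\Cov(m_\infty-m_s)=\int_s^\infty\E\Pi_u\,du$. The conditional covariance of $m_\infty$ at time $s$ is supported on the range of $\Pi_s$ and is at most $K^2I$. Hence $D_s\preceq K^2\E\Pi_s=-K^2D_s'$ almost everywhere. Since $D_0\preceq I$, we get $D_s\preceq e^{-s/K^2}I$. Put $s_0=2K^2\log(1/\delta)$, so that $D_{s_0}\preceq\delta^2I$. Take $T$ independent copies $m^t$ of this martingale.

\emph{After time $s_0$.} The vectors $\zeta_t=m^t_\infty-m^t_{s_0}$ are centered and bounded by $2K$. Apply \eqref{eq:mc} with $a=1/4$ to $\zeta_t\zeta_t^\top/(\delta^2T)$. This gives $\E\lambda_{\max}(T^{-1}\sum_t\zeta_t\zeta_t^\top)\le2\delta^2$. Symmetrize with independent standard normal multipliers $g_t$, and then condition on the $\zeta_t$:
\[
\E\Big\|\frac{\sum_t\zeta_t}{\sqrt T}\Big\|\le\sqrt{2\pi}\,\E\Big\|\frac{\sum_tg_t\zeta_t}{\sqrt T}\Big\|\le c\delta\,\E\|g\|.
\]

\emph{Before time $s_0$.} The vector $T^{-1/2}\sum_tm^t_{s_0}$ is an It\^o integral with $Q_s=T^{-1}\sum_t\Pi^t_s$ on $[0,s_0]$. Put
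\[
H_s=\E\Pi_s+\frac{\delta}{s_0}I,\qquad L_s=\lambda_{\max}(H_s^{-1/2}Q_sH_s^{-1/2}).
\]
Then $\int_0^{s_0}H_s\,ds\preceq(1+\delta)I$. We apply \eqref{eq:mc} with $a=\delta$ and $R=s_0/(\delta T)$. Its hypothesis follows from \eqref{eq:T}, because $\log(1/\delta)\log(N/\delta)\le c\delta^{-1}\log N$. Thus $\E[L_s;L_s>1+\delta]\le\delta^2/N$.

Split the integral according to whether $L_s\le1+\delta$. By Lemma~\ref{lem:ito}(a) with $\bar Q_s=(1+\delta)H_s$ on $[0,s_0]$, the first part has expected seminorm at most $(1+\delta)\E\|g\|$. The second has expected squared Euclidean norm at most $(\delta^2/N)\int_0^{s_0}\tr H_s\,ds\le2\delta^2$. By \eqref{eq:lip}, it contributes at most $c\delta\,\E\|g\|$.
\end{proof}

\subsection{A Gaussian Lower Bound}
\begin{lemma}\label{lem:low}
Let $r$ be $K$-regular and assume \eqref{eq:T}. There is a distribution of $p$ on $\{p\in\Delta:p\ge(1-\delta)r\}$ under which every estimator satisfies
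\begin{align*}
\sqrt T\,\E\|\hat p-p\|&\ge(1-c\delta)\,\E\|Z_r\|,\\
T\,\E|\hat p-p|^2&\ge(1-c\delta)\tr\Sigma(r).
\end{align*}
\end{lemma}
\begin{proof}
\emph{The distribution of $p$.} Take $B$ and $z$ from Lemma~\ref{lem:alg}(c). For $h\in\R^{N-1}$ put
\[
p_h=r+\frac{Bh}{\sqrt T},\qquad x_i(h)=\frac{(Bh)_i}{\delta r_i\sqrt T}.
\]
Regularity gives $|\nabla x_i|^2\le K^2/(\delta^2T)\le\delta^2/(c_1\log N)$. On the bounded open set $\Omega=\{\max_i|x_i|<1\}$ we have $p_h\in\Delta$ and $(1-\delta)r\le p_h\le(1+\delta)r$. Therefore
\begin{equation}\label{eq:lr}
\frac{a_y^\top p_h}{a_y^\top r}=1+\frac{z(y)^\top h}{\sqrt T}\in[1-\delta,1+\delta].
\end{equation}

Let $\chi(x)=(1-(2|x|-1)_+^3)_+^4$ and $\varphi=-\log\chi$. The function $\chi$ is twice continuously differentiable, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $(-1,1)$. On $(-1,1)$ we have $0\le\chi\varphi''\le c$, and $\varphi''=0$ on $[-\frac12,\frac12]$. Draw $h$ from the density
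\[
\nu(h)\propto e^{-\delta|h|^2/2}\prod_i\chi(x_i(h)).
\]
Under $\mathcal N(0,I/\delta)$, each event $|x_i|>1/2$ has probability at most $2\exp(-c_1\log N/(8\delta))\le\delta^3/N^2$. So the normalizing constant of $\nu$ relative to this Gaussian is at least $1/2$. For $c_1$ large it follows that
\begin{equation}\label{eq:barrier}
\E\beta(h)\le\frac{\delta^3}{N},\quad\text{where }\beta(h)=\sum_i\varphi''(x_i)|\nabla x_i|^2.
\end{equation}

Let $\hat J=T^{-1}\sum_tz(Y_t)z(Y_t)^\top$. By \eqref{eq:lr}, $\E[\hat J\mid h]\preceq(1+\delta)I$. Since $|z|\le K$, \eqref{eq:mc} shows that $\hat J\preceq(1+\delta)^2I$ except with probability $\delta^2/N$.

\emph{Posterior covariances.} Reveal in addition $O_s=sh+W_s$, where $W$ is an independent Brownian motion. Let $\cF_s$ be generated by the $T$ received symbols and by $O$ up to time $s$. Put $m_s=\E[h\mid\cF_s]$ and $\Gamma_s=\Cov(h\mid\cF_s)$. Since $O_s/s\to h$, we have $m_s\to h$. The filtering equation for a bounded constant signal \cite[Ch.~8]{LS} reads $dm_s=\Gamma_s\,d\tilde W_s$, where $\tilde W_s=O_s-\int_0^sm_u\,du$ is an $(\cF_s)$-Brownian motion. Thus
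\[
h-m_0=\int_0^\infty\Gamma_s\,d\tilde W_s.
\]

The posterior density $e^{-\Phi_s(h)}$ is proportional to
\[
\nu(h)\,e^{O_s^\top h-s|h|^2/2}\prod_t\big(1+z(Y_t)^\top h/\sqrt T\big).
\]
It is twice continuously differentiable on $\R^{N-1}$ and has compact support. On $\Omega$,
\[
\nabla^2\Phi_s\preceq(s+\delta+\beta(h))I+(1-\delta)^{-2}\hat J.
\]
Write $\E_s$ for the posterior expectation. Integration by parts gives $\E_s[(h-m_s)\nabla\Phi_s^\top]=I$ and $\E_s[\nabla\Phi_s\nabla\Phi_s^\top]=\E_s\nabla^2\Phi_s$. By Cauchy--Schwarz, $\Gamma_s\succeq(\E_s\nabla^2\Phi_s)^{-1}$.

By \eqref{eq:barrier} and Markov's inequality, $\Pr(\E_s\beta>\delta)\le\delta^2/N$. Put $\lambda=2\delta+(1+\delta)^2/(1-\delta)^2\le1+c\delta$, and let $F_s$ be the event that $\Gamma_s\succeq(\lambda+s)^{-1}I$ fails. We have shown that
\begin{equation}\label{eq:fail}
\Pr(F_s)\le2\delta^2/N\quad\text{for every }s\ge0.
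\end{equation}
The case $s=0$ proves the claim for squared error, because $T\,\E|\hat p-p_h|^2\ge\E\tr(B\Gamma_0B^\top)$.

\emph{General seminorms.} With another independent Brownian motion $W'$, let $X'=\int_0^\infty\one_{F_s}(\lambda+s)^{-1}dW'_s$. By \eqref{eq:fail}, $\E|X'|^2\le2\delta^2$. Applying \eqref{eq:lip} to the seminorm $\|B\,\cdot\|$ gives $\E\|BX'\|\le c\delta\,\E\|Z_r\|$.

The integral $B(h-m_0+X')$ has $Q_s\succeq(\lambda+s)^{-2}\Sigma(r)$ for all $s$, and this lower bound integrates to $\Sigma(r)/\lambda$. Also $\sqrt T(p_h-\hat p)=x_0+B(h-m_0)$, where $x_0$ is a function of the received symbols and so takes finitely many values. Lemma~\ref{lem:ito}(b) and the triangle inequality give
\[
\sqrt T\,\E\|p_h-\hat p\|\ge(\lambda^{-1/2}-c\delta)\,\E\|Z_r\|.\qedhere
\]
\end{proof}

\subsection{Completion of the Proof}
Set $\delta=c_0\varepsilon$ for a large universal $c_0$, and $K=3\gamma/\delta$. Then $T=c_0^6\delta^{-6}\gamma^2\log N$, so \eqref{eq:T} holds even with $T/2$ and $2K$ in place of $T$ and $K$. By the choice of the constant in the theorem, we may assume $\delta\le\eta/20$.

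\paragraph{The Estimator}
Let $k$ be the least odd integer above $16\log(N/\delta)$. From the first $T_1=\lceil\delta T\rceil$ symbols form $k$ disjoint blocks of size $\lceil4/\theta^2\rceil$, which is possible for $c_0$ large. Let $\tilde p$ be the coordinatewise median of the block means of $\psi^{(1)}$. Let $b$ be the positive part $\tilde p_+$ if $\|\tilde p_+\|_1\le1+\delta$, and let $b=0$ otherwise. With $\hat r=r(b)$ from Lemma~\ref{lem:env}, output
\[
\hat p=\frac1{T-T_1}\sum_{t>T_1}\psi_{\hat r}(Y_t).
\]

\paragraph{Upper Bound}
Fix $p\in\cP$. Condition on the first $T_1$ symbols, put $m=\max_ip_i/\hat r_i\ge1$, and take $B,z$ at $\hat r$. By unbiasedness, $\psi_{\hat r}-p=B(z-\E_pz)$. The vector $(z-\E_pz)/\sqrt m$ is bounded by $2K$ and has covariance at most $\E_pzz^\top/m\preceq I$. Lemma~\ref{lem:up} for the seminorm $\|B\,\cdot\|$, together with $T_1\le2\delta T$, gives
\begin{equation}\label{eq:cond}
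\sqrt T\,\E_p\big[\|\hat p-p\|\,\big|\,\hat r\big]\le(1+c\delta)\sqrt m\;\E\big[\|Z_{\hat r}\|\,\big|\,\hat r\big].
\end{equation}

By Chebyshev's inequality, coordinate $i$ of a block mean misses $p_i$ by more than $\theta v_i(p)$ with probability at most $1/4$. Hoeffding's inequality and a union bound show that
\begin{equation}\label{eq:pilot}
|\tilde p_i-p_i|\le\theta v_i(p)\quad\text{for all }i,
\end{equation}
except with probability $Ne^{-k/8}\le\delta^2/N$.

Suppose \eqref{eq:pilot} holds. By \eqref{eq:v}, $b=\tilde p_+$, and so $p\le b+\theta v(p)$. Lemma~\ref{lem:env} gives $m\le1+4\delta$. Hence $\hat r\ge(1-\eta')p_0$, where $\eta'=1-(1-4\delta)(1-\eta)$ lies in $[\eta,\eta+4\delta]$. The prior
\[
r'=(1-\eta/\eta')\,p_0+(\eta/\eta')\,\hat r
\]
belongs to $\cP\cap\Delta^\circ$, and $\hat r\le(1+4\delta/\eta)r'$. By Lemma~\ref{lem:alg}(b), the right side of \eqref{eq:cond} is at most $(1+c\delta/\eta)\Lambda(\cP)$.

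If \eqref{eq:pilot} fails, we still have $m\le2N/\delta$. Also $\hat r\le(N/\eta)r''$ for $r''=(1-\eta)p_0+\eta\one/N\in\cP\cap\Delta^\circ$. The right side of \eqref{eq:cond} is then at most $c(N/\delta)\Lambda(\cP)$, so this event contributes at most $c\delta\Lambda(\cP)$. This proves the upper bound in \eqref{eq:main}.

\paragraph{Lower Bound}
Fix $r_0\in\cP\cap\Delta^\circ$ and write $r_0=(1-\eta)p_0+u$, where $u\ge0$ has mass $\eta$. The vector
\[
b=(1+10\delta)(1-\eta)p_0+(1-10\delta/\eta)\,u
\]
is nonnegative, has mass at most one, and dominates $(1-10\delta/\eta)r_0$. Let $r=r(b)$, so that $r\ge b/(1+4\delta)$. Since $(1-\delta)(1+10\delta)\ge1+4\delta$, we have $(1-\delta)r\ge(1-\eta)p_0$. The distribution in Lemma~\ref{lem:low} is therefore supported on $\cP$. Also $r_0\le(1+c\delta/\eta)r$. Lemmas~\ref{lem:low} and~\ref{lem:alg}(b) give
\[
\sqrt T\,R_T(\cP)\ge(1-c\delta/\eta)\,\E\|Z_{r_0}\|.
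\]
Taking the supremum over $r_0$ proves the theorem. With $\eta=1$, the same argument and the second inequality of Lemma~\ref{lem:low} give the bound on squared error in Corollary~\ref{cor:norms}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
\paragraph{The System}
Index the meanings by $x\in\{\pm1\}^n$, and write $x_S=\prod_{j\in S}x_j$. The encoder tosses a fair coin, and the channel is perfect. On heads it sends $(S,x_S)$, where $S$ is uniform among the sets with $|S|\ge2$. On tails it sends $x'\in\{\pm1\}^n$, with conditionally independent coordinates and $\E[x'\mid x]=\sigma x$. We fix $n$ and $\rho$, and take $\sigma>0$ sufficiently small.

Expand the density $f=Np$ as
\[
f(x)=1+\mu^\top x+f_2(x),
\]
where $\mu=\E_px$ and $f_2$ collects the Fourier terms of degree at least two. The symbols sent on heads give an unbiased one-sample estimate of $f_2$, bounded by a function of $n$ alone. Let $\xi=x'$ on tails and $\xi=0$ on heads. Then $\E_p\xi=\sigma\mu/2$, and $\E_p\xi\xi^\top\preceq\frac12(1+\sigma^2n)I\preceq I$ for small $\sigma$. In particular the output law determines $p$, so the system is learnable.

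\paragraph{A Lower Bound on $\gamma$}
Let $r$ be uniform. Fix $x$ and define $h\in\R^N$ by $h_w=x^\top w/N$. Then $\one^\top h=0$ and $h_x=n/N$. The ratio $a_y^\top h/(a_y^\top r)$ is $0$ on heads and $\sigma x^\top x'$ on tails, so its variance is $\sigma^2n/2$. By unbiasedness, its covariance with $(\psi_r)_x$ is $h_x$. Cauchy--Schwarz gives $\Sigma(r)_{xx}\ge2n/(\sigma N)^2$, and hence $\gamma\ge\sqrt{2n}/\sigma$. Thus $T\to\infty$ as $\sigma\to0$, and
\begin{equation}\label{eq:s}
s:=\frac{2}{\sigma\sqrt T}\le\frac{\sqrt2}{n\sqrt\rho}.
\end{equation}

\paragraph{An Estimator That Uses Positivity}
Let $\hat f_2$ be the sample mean estimate of $f_2$, and let $\tilde\mu=2(\sigma T)^{-1}\sum_t\xi_t$. Let $\hat\mu$ be the Euclidean projection of $\tilde\mu$ onto
\[
\{u\in[-1,1]^n:\ 2+u^\top x+\hat f_2(x)\ge0\ \text{ for all }x\},
\]
with $\hat\mu=0$ if this set is empty. Output $\hat p(x)=(1+\hat\mu^\top x+\hat f_2(x))/N$.

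On the event $\mathcal E=\{\|\hat f_2-f_2\|_\infty\le1\}$, the set contains $\mu$. The error $e=\hat\mu-\mu$ then satisfies $|e|^2\le e^\top(\tilde\mu-\mu)$, and $e^\top x\ge-2-f(x)$ for all $x$. So $e$ lies in the deterministic symmetric convex set
\[
\mathcal K=\{u:\ |u^\top x|\le2+f(x)+f(-x)\ \text{ for all }x\}.
\]
For $\tau>0$ define $\|w\|_*=\max\{u^\top w:u\in\mathcal K,\ |u|\le\tau\}$. If $|e|>\tau$, then $\tau e/|e|$ is feasible in this maximum. Hence, on $\mathcal E$,
\[
|e|\le\tau+\|\tilde\mu-\mu\|_*/\tau.
\]
For small $\sigma$, Lemma~\ref{lem:up} with $\delta=1/4$ and $K=2\sqrt n$ gives $\E\|\tilde\mu-\mu\|_*\le cs\,\E\|g\|_*$.

For uniform signs $x$, the definition of $\mathcal K$ gives $\E\|x\|_*\le4$. Split each $g_j$ according to whether $|g_j|\le\ell$. Conditionally on the magnitudes, convexity and symmetry bound the expected seminorm of the small part by $\ell\,\E\|x\|_*\le4\ell$. The large part has expected squared Euclidean norm at most $n\,\E g_1^4/\ell^2=3n/\ell^2$. Thus $\E\|g\|_*\le4\ell+\tau\sqrt{3n}/\ell$. Choose $\ell=\rho^{-1/6}$ and $\tau=\rho^{-1/3}/\sqrt n$. By \eqref{eq:s},
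\[
\E[|e|;\mathcal E]\le\tau+cs\Big(\frac{\ell}{\tau}+\frac{\sqrt n}{\ell}\Big)\le\frac{c\rho^{-1/3}}{\sqrt n}.
\]

We always have $|e|\le2\sqrt n$. As $\sigma\to0$, both $\Pr(\mathcal E^c)$ and $\E\|\hat f_2-f_2\|_\infty$ tend to zero uniformly in $p$. Since $\sqrt N|\hat p-p|\le|e|+\|\hat f_2-f_2\|_\infty$, for small $\sigma$ and all $p$ we obtain
\[
\E\|\hat p-p\|_1\le\sqrt N\,\E|\hat p-p|\le\frac{c\rho^{-1/3}}{\sqrt n}\le\frac{c\rho^{1/6}\gamma}{\sqrt T}.
\]
The last step uses $T\le2\rho\gamma^2n$. Finally, $\Lambda(\Delta)$ equals $\sqrt{2/\pi}\,\gamma$ in $\ell_1$ and is at least $\sqrt{2/(\pi N)}\,\gamma$ in the Euclidean norm.\hfill$\square$

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
\paragraph{Upper Bound}
We reduce to the $\ell_1$ error, as in \cite{LK}. The distortion of a decoder is $p^\top\ell$ for some $\ell\in[0,d_{\max}]^N$. Let $\hat\ell$ and $\ell^*$ minimize this expression over decoders at $\hat p$ and $p$, respectively. Then
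\[
\Delta D_T\le(p-\hat p)^\top(\hat\ell-\ell^*)\le d_{\max}\|\hat p-p\|_1,
\]
and Theorem~\ref{thm:linear} applies.

\paragraph{Lower Bound}
We use Assouad's method. Index meanings and symbols by $(j,\pm)$ with $1\le j\le N/2$. The system preserves $j$ and flips the sign with probability $(1-\sigma)/2$, so $\sigma_{\min}(A)=\sigma$. Put $t=\min\{1/2,\sqrt N/(8\sigma\sqrt T)\}$. Let $p(j,\pm)=(1\pm\theta_j)/N$, where the $\theta_j$ are independent and uniform on $\{\sigma-t,\sigma+t\}$.

At the symbol $(j,-)$, the joint probabilities of the meanings $(j,+)$ and $(j,-)$ differ by $(\theta_j-\sigma)/N$. The optimal decision there is determined by $\theta_j$, and any other decision adds at least $d_{\max}t/N$ to the gap.

Change one $\theta_j$. Bounding the one-sample Kullback--Leibler divergence by the $\chi^2$ divergence shows that the two laws of the data have divergence at most
\[
T\cdot\frac2N\cdot\frac{(2\sigma t)^2}{1-\sigma^2}\le\frac16.
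\]
By Pinsker's inequality, their total variation distance is below $1/3$. Each of the $N/2$ decisions is therefore wrong with probability at least $1/3$. The average gap is at least $d_{\max}t/6$, which implies the claim.\hfill$\square$

\end{document}
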